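\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\br}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{\textbf{Entropy Descent for Non-Gaussian Component Analysis:\\
A Short Proof using Stein's Identity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
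\maketitle

\begin{abstract}
In non-Gaussian component analysis (NGCA) one observes samples of an isotropic random vector in
$\br^n$ that is standard Gaussian on a hidden subspace $\Gamma$ and has an independent non-Gaussian
part in $\Gamma^\perp$. The task is to find $\Gamma^\perp$. Goyal and Shetty showed that repeated
gradient descent on the relative entropy of the marginals does this in polynomial time, provided that
the data is subgaussian and every non-Gaussian marginal has a low-order moment far from the Gaussian one.

We give a short, self-contained proof of their theorem. The main observation is that a gradient step
of size $\eta$ multiplies every Gaussian coordinate of the current direction by at least
$\sqrt{1+\eta J}$, where $J$ is the relative Fisher information of the current marginal. This remains
true inside any subspace, so no errors have to be tracked from one run of the descent to the next.
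The entropy and its gradient are estimated without bias by a single rejection sampling experiment.
The proof uses only finitely many moments of the data, and the degree of the polynomial running time
no longer depends on the subgaussian constant.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
When the noise in a data set has the same variance as the signal, the covariance matrix cannot tell
them apart. \emph{Non-Gaussian component analysis} \cite{BKSSM} separates them by the shape of their
distributions. The data is an isotropic vector $X=Z+\tilde X$, where $Z$ is standard Gaussian on an
unknown subspace $\Gamma\subseteq\br^n$ and $\tilde X\in\Gamma^\perp$ is independent of $Z$. Each
marginal of $\tilde X$ differs from the Gaussian in one of its first $r$ moments, and we wish to
recover $\Gamma^\perp$ from samples.

Since the Gaussian has the largest entropy for a given variance, it is natural to optimize the entropy
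of $\ip{u}{X}$ over unit vectors $u$, remove the Gaussian direction so found, and repeat. Goyal and
Shetty \cite{GS} showed that this takes polynomial time for fixed $r$ and fixed subgaussian constant,
whatever the dimension of $\Gamma$. Their algorithm is simple, but its analysis is long. The purpose
of this paper is to give a short one.

\subsection{Related Work}
NGCA was formulated by Blanchard et al.\ \cite{BKSSM}, whose method rests on Stein's identity: for a
smooth test function $F$, the vector $\Ex[XF(X)-\nabla F(X)]$ lies in $\Gamma^\perp$. Related methods
use the gradient of the $n$-dimensional log-density \cite{SNS} or the Fisher information matrix
\cite{LY}. Vempala and Xiao \cite{VX} and Tan and Vershynin \cite{TV} gave finite sample guarantees,
but their bounds for recovering all of $\Gamma^\perp$ are at least exponential in its dimension.

The work closest to ours is \cite{GS}, from which we take the algorithm, the theorem and the idea of
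applying the logarithmic Sobolev inequality. That paper also differentiates the entropy along the
Ornstein--Uhlenbeck process, and remarks, without a quantitative bound, that descent does not lose the
Gaussian component. Our formula for the Gaussian part of the gradient is a form of the same de Bruijn
identity. We know of no other analysis of this algorithm.

Several of our tools are borrowed. The expansion of entropy in terms of the score is standard in
independent component analysis \cite{Pham}, as is the analogy between gradient methods and the power
method \cite{Hyv,BRV}. The score of a smoothed density is a posterior mean by Tweedie's formula
\cite{Efron}, and Polyanskiy and Wu \cite{PW} used this to prove continuity of entropy. The unbiased
estimator of a log-probability from a waiting time goes back to DeGroot \cite{DeG}; see \cite{MS} for
discrete entropy and \cite{OAM} for likelihoods. Rejection sampling is used to estimate scores in
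\cite{HRT} and gradients of log-likelihoods in \cite{LLY}.

\paragraph{Moment-based approaches.}
Appendix A of \cite{GS} sketches a different algorithm, due to an anonymous reviewer, which computes
the kernel of a matrix of joint cumulants. The sampling and perturbation analysis is not carried out
there. Methods of this kind are analyzed for one hidden direction in \cite{DH} and for Gaussian
mixtures in \cite[Theorem 11.7]{DD}. They do not address entropy descent, which is the subject of the
main theorem of \cite{GS}. For the reader who only wants \emph{some} polynomial time algorithm,
Appendix~\ref{app} gives a half-page proof along these lines that avoids cumulants.

\subsection{Our Contribution}
We prove the main theorem of \cite{GS} for the same descent algorithm, with our own choice of its
numerical parameters and of the subroutine that estimates entropies and gradients. The proof is shorter
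for four reasons.
\begin{enumerate}
\item We measure progress by a single Gaussian coordinate $\ip{u}{\gamma}$, which grows geometrically
until the Fisher information is small. This only requires the current subspace to contain a unit vector
$\gamma\in\Gamma$, and counting dimensions provides one. So we need not show that the projected data
obeys the NGCA model, follow the decay of its moment gap, or prove a Gram--Schmidt perturbation bound
(Section 10 and Appendix C of \cite{GS}).
\item One identity for relative entropy gives both the gradient and the second order remainder. It
replaces the computation of the Hessian in polar coordinates (Section 9 and Appendix F).
\item One test polynomial turns the moment gap into a lower bound on the relative entropy. It replaces
the case analysis over lower moments (Section 6).
\item Our estimators are unbiased. There are no histograms, truncations or finite differences, and no
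pointwise density bounds to support them (Section 8 and Appendices D and E).
\end{enumerate}
No lemma of \cite{GS} is used. Apart from elementary probability and linear algebra, the only result
we quote is the one-dimensional Gaussian logarithmic Sobolev inequality.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:alg} recalls the algorithm and
Section~\ref{sec:sketch} outlines the argument. Section~\ref{sec:descent} shows that descent reaches
small relative entropy, and Section~\ref{sec:dist} that such a direction is close to $\Gamma$.
Section~\ref{sec:est} treats estimation and Section~\ref{sec:runs} treats multiple runs. The main
theorem is stated and proved in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm and $P_V$ for the orthogonal projection onto $V$. The
distance between subspaces is $d(U,V)=\norm{P_U-P_V}_F$, which equals $d(U^\perp,V^\perp)$. The
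distance from $u$ to $\Gamma$ is $s(u)=\norm{P_{\Gamma^\perp}u}$. The letters $G,G',G''$ denote
standard Gaussians on $\br$, independent of everything else, and $g$ is their density.

\begin{defi}[Isotropic NGCA]\label{def:model}
A random vector $X\in\br^n$ with $\Ex X=0$ and $\Ex XX^T=I$ follows the model with parameters $(r,D,K)$
if $P_\Gamma X$ is standard Gaussian on $\Gamma$ and independent of $P_{\Gamma^\perp}X$, and every unit
vector $a\in\Gamma^\perp$ satisfies
\begin{itemize}
\item $\abs{\Ex\ip{a}{X}^k-\Ex G^k}>2D$ for some $k\le r$, which may depend on $a$;
\item $\Pr[\abs{\ip{a}{X}}\ge x]\le 2e^{-x^2/K^2}$ for all $x>0$.
\end{itemize}
We take $r\ge3$, since the first two moments always agree, and $0<D\le1$.
\end{defi}

Fix a noise level $t\in(0,1)$ and put $\sigma=\sqrt{1-t^2}$. The algorithm works with the isotropic vector
\[
Y=\sigma X+tZ',\qquad Z'\sim\mathcal N(0,I_n)\text{ independent of }X .
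\]
If $u$ is a unit vector and $P_{\Gamma^\perp}u=s(u)a$ with $\norm a=1$, then
\begin{equation}\label{eq:law}
\ip{u}{Y}\ \text{ has the law of }\ \rho\ip{a}{X}+\sqrt{1-\rho^2}\,G,\qquad \rho=\sigma s(u).
\end{equation}
Integrating the tail bound gives $\Ex\ip{a}{X}^{2r}\le 2\,r!\,K^{2r}\le(K^2r)^r$ for unit
$a\in\Gamma^\perp$, and $\Ex G^{2r}\le r^r$. Hence, for every unit $u$ and for $W$ equal to any of
$\ip{u}{X}$, $\ip{u}{Y}$ and $G$,
\begin{equation}\label{eq:mom}
\norm{W}_{L^{2r}}+\norm{G}_{L^{2r}}\le B:=(K+2)\sqrt r .
\end{equation}
This is our only use of subgaussianity. Note that $B^2\ge12$.

\begin{defi}
For $u\ne0$ let $p_u$ be the density of $W_u=\ip{u}{Y}$, and put $\ell_u=\log(p_u/g)$ and
$\psi_u=\ell_u'$. The \emph{relative entropy} and the \emph{relative Fisher information} in the
direction $u$ are
\[
S(u)=\KL(W_u\,\|\,G)=\Ex\ell_u(W_u)\ge0,\qquad J(u)=\Ex\psi_u(W_u)^2 .
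\]
\end{defi}

\begin{theorem}[Gaussian log-Sobolev inequality \cite{Gross}]\label{thm:lsi}
Every smooth positive probability density $p$ on $\br$ satisfies
$\int p\log(p/g)\le\frac12\int p\,\abs{(\log(p/g))'}^2$. In particular $S(u)\le J(u)/2$.
\end{theorem}

\begin{fact}[Stein's identity]\label{fact:stein}
Let $\gamma\in\Gamma$, and let $F$ be smooth with $F$ and $\nabla F$ of growth
$O(1+\norm{x}^{r})$. Then $\Ex[\ip{\gamma}{X}F(X)]=\Ex\partial_\gamma F(X)$, and the same holds for $Y$.
\end{fact}
Indeed, the coordinate along $\gamma$ is Gaussian and independent of the others, so we may integrate by
parts in that coordinate.

\begin{fact}\label{fact:start}
If $u$ is uniform on the unit sphere of a subspace $V\subseteq\br^n$ and $\gamma\in V$ is a unit vector,
then $\Pr[\abs{\ip{u}{\gamma}}<\beta]\le\beta\sqrt n$ for $\beta\in(0,1)$.
\end{fact}
For $\dim V\ge3$ this holds because the density of $\ip{u}{\gamma}$ is at most $\sqrt{n/(2\pi)}$. In
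dimensions two and one the probability is $\frac2\pi\arcsin\beta$ and $0$.

Running times count real arithmetic operations, evaluations of elementary functions and random draws.

\section{The Algorithm}\label{sec:alg}
The two procedures below are those of \cite{GS}. There the data is projected onto the current subspace
$V$. As $\ip{u}{P_VY}=\ip{u}{Y}$ for $u\in V$, this is the same as restricting the one function $S$ to
$V$, where its gradient is $P_V\nabla S$.

\begin{algorithm}[H]
\caption{Gradient Descent}
\begin{algorithmic}[1]
\Procedure{GradDes}{$V$}
\State Draw $u_0$ uniformly from the unit sphere of $V$.
\For{$\tau=0,\dots,T-1$}
  \State Compute an estimate $\Delta_\tau\in V$ of $P_V\nabla S(u_\tau)$.
  \State $u_{\tau+1}\gets(u_\tau-\eta\Delta_\tau)/\norm{u_\tau-\eta\Delta_\tau}$.
\EndFor
\If{the estimates of $\norm{P_V\nabla S(u_T)}$ and $S(u_T)$ are at most $\epsilon_1$ and $\epsilon_2$}
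  \State \Return $u_T$.
\EndIf
\State \Return FAILURE.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Full Algorithm}
\begin{algorithmic}[1]
\State $V\gets\br^n$.
\While{$V\neq\{0\}$ and \textsc{GradDes}$(V)$ returns a vector $\lambda$}
  \State $V\gets V\cap\lambda^\perp$.
\EndWhile
\State \Return $V$.
\end{algorithmic}
\end{algorithm}

Every estimate is computed from fresh samples as in Section~\ref{sec:est}. The parameters are set in
Section~\ref{sec:main}.

\section{Proof Sketch}\label{sec:sketch}
\begin{theorem}[informal statement of Theorem~\ref{thm:main}]
With high probability, the Full Algorithm finds $\Gamma^\perp$ to within distance $\epsilon$ in time
$(nB/\epsilon)^{O(r)}(tD)^{-O(1)}$, for any noise level $t\le1/\sqrt2$.
\end{theorem}

At a unit vector $u$, the gradient of $S$ is orthogonal to $u$, has squared length at most $J=J(u)$, and
has component $-J\ip{u}{\gamma}$ along any unit $\gamma\in\Gamma$. A step of size $\eta\le1$ therefore
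multiplies $\ip{u}{\gamma}$ by $1+\eta J$, while returning to the sphere divides it by at most
$\sqrt{1+\eta J}$. A coordinate of a unit vector cannot exceed $1$, so $J$ must soon be small, and with
it $S$. Later steps can hardly increase $S$.

It follows that \textsc{GradDes} succeeds whenever $V\cap\Gamma\ne\{0\}$, so at least $\dim\Gamma$
orthonormal vectors are accepted. Each has small relative entropy and is therefore close to $\Gamma$.
There is no room for more than $\dim\Gamma$ such vectors, and their span must be close to $\Gamma$.

\section{Analysis of a Single Descent}\label{sec:descent}
We first collect what we need about the gradient. Put $L=2B^4/t^4$.

\begin{lem}\label{lem:grad}
Let $u,v$ be unit vectors and $\gamma\in\Gamma$. Then $S$ is differentiable at $u$ with
$\nabla S(u)=\Ex[\psi_u(W_u)Y]$, and
\begin{gather}
\ip{\nabla S(u)}{u}=0,\qquad \ip{\nabla S(u)}{\gamma}=-J(u)\ip{u}{\gamma},\qquad
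\norm{\nabla S(u)}^2\le J(u)\le t^{-2},\label{eq:id}\\
\abs{S(v)-S(u)-\ip{\nabla S(u)}{v-u}}\le L\norm{v-u}^2.\label{eq:taylor}
\end{gather}
\end{lem}

\begin{proof}
We drop the subscript $u$. Let $R_y=(y-\sigma\ip{u}{X})/t$, so that $p(y)=\Ex g(R_y)/t$ is smooth and
positive. The conditional law of $X$ given $W=y$ is the law of $X$ reweighted by $g(R_y)$. Write
$\Ex_y$ and $\Var_y$ for its mean and variance. Differentiating $\log p$ twice gives
\begin{equation}\label{eq:tweedie}
\psi(y)=y-t^{-1}\Ex_yR_y,\qquad \psi'(y)=1-t^{-2}+t^{-2}\Var_yR_y .
\end{equation}
The weight $g(R_y)$ is a decreasing function of $R_y^2$, so $\Ex_yR_y^2\le\Ex R_y^2\le(1+y^2)/t^2$. Thus
\begin{equation}\label{eq:psi}
-t^{-2}\le\psi'(y)\le t^{-4}(1+y^2).
\end{equation}
As $Y$ has six moments, this growth bound justifies all the integrations below. We prove \eqref{eq:id}
and \eqref{eq:taylor} with $b=\Ex[\psi(W)Y]$ in place of $\nabla S(u)$, and then identify the two.

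Since $p'(y)=(\psi(y)-y)p(y)$, integration by parts gives $\Ex f'(W)=\Ex[(W-\psi(W))f(W)]$. Taking
$f(y)=y$ we get $\ip{b}{u}=\Ex[W\psi(W)]=0$. Taking $f=\psi$ we then get $J(u)=-\Ex\psi'(W)\le t^{-2}$.
By Stein's identity,
\[
\ip{b}{\gamma}=\Ex[\ip{\gamma}{Y}\psi(\ip{u}{Y})]=\ip{u}{\gamma}\Ex\psi'(W)=-J(u)\ip{u}{\gamma}.
\]
By Cauchy--Schwarz and isotropy, $\norm b^2=\Ex[\psi(W)\ip{b}{Y}]\le\sqrt{J(u)}\,\norm b$. This proves
\eqref{eq:id}.

For \eqref{eq:taylor}, write $\log(p_v/g)=\log(p_v/p)+\ell$ to obtain
\[
S(v)-S(u)-\ip{b}{v-u}=\KL(W_v\,\|\,W)+\Ex\big[\ell(W_v)-\ell(W)-\ell'(W)(W_v-W)\big].
\]
Given $X$, both $W_v$ and $W$ are Gaussian with variance $t^2$, and their means differ by
$\sigma\ip{v-u}{X}$. By convexity of $\KL$, the first term lies between $0$ and $\norm{v-u}^2/(2t^2)$.
By Taylor's theorem, \eqref{eq:psi} and \eqref{eq:mom}, the second is at most
\[
\frac{1}{2t^4}\Ex\big[(1+W^2+W_v^2)\ip{v-u}{Y}^2\big]\le\frac{1+2B^4}{2t^4}\norm{v-u}^2
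\]
in absolute value. This proves \eqref{eq:taylor}. Finally, a change of variables gives
$S(\alpha v)-S(v)=\frac12(\alpha^2-1)-\log\alpha=O((\alpha-1)^2)$ for $\alpha$ near $1$. Together with
\eqref{eq:taylor} and $b\perp u$, this shows that $b$ is the Euclidean gradient of $S$ at $u$.
\end{proof}

The next theorem does not use the moment gap, and $V$ can be any subspace that meets $\Gamma$.

\begin{theorem}\label{thm:descent}
Given $\beta,\theta\in(0,1)$, set
\begin{equation}\label{eq:par}
\eta=\frac1{4L},\qquad T=\Big\lceil\frac{2\log_2(2/\beta)}{\eta\theta}\Big\rceil,\qquad
\xi=\frac{\beta\theta}{4T}.
\end{equation}
Consider a run of \textsc{GradDes}$(V)$ in which every $\Delta_\tau$ has error at most $\xi$ and
$\abs{\ip{u_0}{\gamma}}\ge\beta$ for some unit vector $\gamma\in V\cap\Gamma$. Then
$S(u_T)\le\theta$ and $\norm{P_V\nabla S(u_T)}\le2\sqrt{\theta/\eta}$.
\end{theorem}

\begin{proof}
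For $\tau\le T$ put $J_\tau=J(u_\tau)$ and $b_\tau=P_V\nabla S(u_\tau)$. Since $u_\tau,\gamma\in V$, the
relations \eqref{eq:id} hold for $b_\tau$ as well. Let
$v_\tau=(u_\tau-\eta b_\tau)/\sqrt{1+\eta^2\norm{b_\tau}^2}$ be the unit vector produced by an exact
step. Two nonzero vectors $x,x'$ have normalizations at distance at most $2\norm{x-x'}/\norm x$, so
$\norm{u_{\tau+1}-v_\tau}\le2\eta\xi$.

\emph{Some iterate has small relative entropy.} Let $a_\tau=\abs{\ip{u_\tau}{\gamma}}$. By \eqref{eq:id},
\begin{equation}\label{eq:growth}
a_{\tau+1}\ge\frac{1+\eta J_\tau}{\sqrt{1+\eta^2J_\tau}}\,a_\tau-2\eta\xi
\ge\sqrt{1+\eta J_\tau}\;a_\tau-2\xi .
\end{equation}
Put $\Pi_\tau=\prod_{i<\tau}\sqrt{1+\eta J_i}\ge1$. Then $a_\tau/\Pi_\tau$ falls by at most $2\xi$ in
each step, so $1/\Pi_T\ge a_T/\Pi_T\ge\beta-2\xi T\ge\beta/2$. Hence
\[
\prod_{\tau<T}(1+\eta J_\tau)\le\frac4{\beta^2}\le2^{\eta\theta T}\le(1+\eta\theta)^T .
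\]
So $J_\tau\le\theta$ for some $\tau<T$, and for this $\tau$ Theorem~\ref{thm:lsi} gives
$S(u_\tau)\le\theta/2$.

\emph{So does the last iterate.} As $b_\tau\perp u_\tau$ and $\eta\norm{b_\tau}\le\eta/t\le1$, we have
$\norm{v_\tau-u_\tau}\le\eta\norm{b_\tau}$ and
$\ip{b_\tau}{v_\tau-u_\tau}\le-\frac\eta2\norm{b_\tau}^2$. Applying \eqref{eq:taylor} at $u_\tau$ and at
$v_\tau$ gives
\[
0\le S(v_\tau)\le S(u_\tau)-\frac\eta4\norm{b_\tau}^2,\qquad
S(u_{\tau+1})\le S(v_\tau)+\frac{2\eta\xi}{t}+4L\eta^2\xi^2\le S(v_\tau)+\xi .
\]
Each step thus increases $S$ by at most $\xi$, and $S(u_T)\le\theta/2+T\xi\le\theta$. The first
inequality with $\tau=T$ now gives $\norm{b_T}^2\le4\theta/\eta$.
\end{proof}

\begin{rem}
The first half of the proof works for every $\eta\le1$. If the loop may stop at the first iterate that
passes the test, one can take $\eta=1$, and the constant $L$ plays no role.
\end{rem}

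\section{From the Moment Gap to an Entropy Gap}\label{sec:dist}
Adding Gaussian noise mixes the $k$th moment with the lower ones. A rescaled Hermite polynomial is the
classical way to undo this.

\begin{theorem}\label{thm:gap}
Every unit vector $u$ satisfies $S(u)\ge D^2\big(\sigma s(u)/B\big)^{2r}$.
\end{theorem}

\begin{proof}
Assume $s(u)>0$, and take $a$ and $\rho$ from \eqref{eq:law}. Let $k\le r$ be the order of a moment gap
for $a$, and put $c=\sqrt{1-\rho^2}$. Consider the real polynomial $Q(y)=\Ex(y+icG')^k$. The law of
$G+iG'$ is invariant under rotations of the complex plane, so $\Ex(G+iG')^j=0$ for $j\ge1$. Therefore
$\Ex Q(x+cG)=x^k$ for every $x$. Substituting $x=\rho\ip{a}{X}$ and $x=\rho G''$ and averaging,
\[
\Big|\int Q\,(p_u-g)\Big|=\rho^k\abs{\Ex\ip{a}{X}^k-\Ex G^k}\ge2D\rho^r .
\]
Since $Q(y)^2\le\Ex(\abs y+\abs{G'})^{2k}$, both $\int Q^2p_u$ and $\int Q^2g$ are at most $B^{2r}$ by
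\eqref{eq:mom}. Also $\log x\ge2-2/\sqrt x$ gives
$S(u)\ge2-2\int\sqrt{p_ug}=\int(\sqrt{p_u}-\sqrt g)^2$. By Cauchy--Schwarz,
\[
4D^2\rho^{2r}\le\int(\sqrt{p_u}-\sqrt g)^2\cdot\int Q^2(\sqrt{p_u}+\sqrt g)^2\le S(u)\cdot4B^{2r}.
\qedhere
\]
\end{proof}

\section{Estimation of Entropy and its Gradient using Rejection Sampling}\label{sec:est}
The algorithm adds the noise itself, so it can sample both $X$ and $Y$. A \emph{trial} at a unit vector
$u$ is the following experiment. Draw $Y$ and put $W=\ip{u}{Y}$. Draw fresh copies $X_1,X_2,\dots$ of
$X$, accepting $X_j$ independently with probability
\[
\exp\big(-(W-\sigma\ip{u}{X_j})^2/(2t^2)\big).
\]
Stop at the first accepted index $N$. With $R=(W-\sigma\ip{u}{X_N})/t$ and $H=\sum_{1\le j<N}1/j$, output
\[
\hat S=\tfrac12-\log t-H,\qquad \hat b=u-t^{-1}R\,Y .
\]

\begin{theorem}\label{thm:est}
A trial satisfies $\Ex\hat S=S(u)$ and $\Ex\hat b=\nabla S(u)$. Moreover,
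\[
\Ex\sqrt N\le2/\sqrt t,\qquad \Ex\abs{\hat S-S(u)}^2+\Ex\norm{\hat b-\nabla S(u)}^2\le5nB^2/t^2 .
\]
\end{theorem}

\begin{proof}
Given $Y$, the index $N$ is geometric with success probability $q=\sqrt{2\pi}\,t\,p_u(W)$. So
\[
\Ex[H\mid Y]=\sum_{j\ge1}\frac{(1-q)^j}{j}=-\log q ,
\]
and $\Ex\hat S=\Ex\log p_u(W)+\frac12+\log\sqrt{2\pi}=S(u)$.

Given $Y$, the accepted sample $X_N$ has the reweighted law from the proof of Lemma~\ref{lem:grad} at
$y=W$, that is, the conditional law of $X$ given $W$. By \eqref{eq:tweedie},
$\Ex[R\mid Y]=t(W-\psi_u(W))$. Since $\Ex[WY]=u$, we get $\Ex\hat b=\Ex[\psi_u(W)Y]=\nabla S(u)$.
It also follows that $(W,X_N)$ has the same law as $(W,X)$, so $R$ is standard Gaussian. By
Cauchy--Schwarz in each coordinate, $\Ex[R^2\norm Y^2]\le\sqrt3\,nB^2$.

Next, $(\int\sqrt{p_u})^2\le\int(1+y^2)p_u(y)\,dy\cdot\int(1+y^2)^{-1}dy=2\pi$. By Jensen's inequality,
\[
\Ex\sqrt N\le\Ex q^{-1/2}=(\sqrt{2\pi}\,t)^{-1/2}\int\sqrt{p_u}\le2/\sqrt t .
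\]
Finally $H\le\sum_{j<N}j^{-3/4}\le4N^{1/4}$, so $\Ex H^2\le32/\sqrt t\le3nB^2/t^2$. The two variances
add up to at most $\Ex H^2+t^{-2}\Ex[R^2\norm Y^2]\le5nB^2/t^2$.
\end{proof}

\section{Combining Multiple Runs}\label{sec:runs}
One computation gives both the dimension of the output and its accuracy.

\begin{lem}\label{lem:count}
Let $\epsilon\in(0,1)$, and let $\lambda_1,\dots,\lambda_j$ be orthonormal vectors with span $U$. If
$j\ge\dim\Gamma$ and $s(\lambda_i)^2\le\epsilon^2/(2n)$ for all $i$, then $j=\dim\Gamma$ and
$d(U^\perp,\Gamma^\perp)\le\epsilon$.
\end{lem}

\begin{proof}
Expanding the square,
\[
0\le\norm{P_U-P_\Gamma}_F^2=j+\dim\Gamma-2\sum_{i=1}^j\big(1-s(\lambda_i)^2\big)
\le\dim\Gamma-j+\epsilon^2 .
\]
As $\epsilon<1$, this forces $j=\dim\Gamma$, and the right side is then $\epsilon^2$.
\end{proof}

\section{Putting it All Together}\label{sec:main}
Given an accuracy $\epsilon$ and a failure probability $\delta$, let
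\[
\theta=\frac{D^2}{3}\Big(\frac{\sigma^2\epsilon^2}{2nB^2}\Big)^{r},\qquad \beta=\frac{\delta}{3n^2}.
\]
Take $\eta,T,\xi$ from \eqref{eq:par}, and set
\[
\epsilon_1=3\sqrt{\theta/\eta},\qquad\epsilon_2=2\theta,\qquad
m=\Big\lceil\frac{5nB^2(T+1)}{t^2\beta\xi^2}\Big\rceil .
\]
At each iterate, estimate $S$ and $P_V\nabla S$ by averaging $\hat S$ and $P_V\hat b$ over $m$ fresh
trials. As in \cite{GS}, the step size is of order $1/L$, and the loop has length
$O(L^2\epsilon_1^{-2})$, here up to a logarithmic factor. The accuracy $\xi$ is finer than the
$0.2\epsilon_1$ requested there.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $X$ follow the isotropic NGCA model with parameters $(r,D,K)$, and let $\epsilon,\delta,t\in(0,1)$.
With probability at least $1-\delta$, the Full Algorithm with the above settings returns a subspace
$\Lambda$ with $\dim\Lambda=\dim\Gamma^\perp$ and $d(\Lambda,\Gamma^\perp)\le\epsilon$, using time and
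samples at most
\[
\Big(\frac{nB}{t\delta}\Big)^{C}\,\frac1{D^{24}}\Big(\frac{2nB^2}{(1-t^2)\epsilon^2}\Big)^{12r}.
\]
Here $B=(K+2)\sqrt r$ and $C$ is an absolute constant.
\end{theorem}

\begin{proof}
There are at most $n$ runs of \textsc{GradDes}, and so at most $M=n(T+1)m$ trials. At the start of each
run with $V\cap\Gamma\ne\{0\}$, fix a unit vector $\gamma\in V\cap\Gamma$. All draws are fresh, so our
bounds apply conditionally on the past. We exclude three events.
\begin{enumerate}
\item Some estimate has error greater than $\xi$. By Theorem~\ref{thm:est} and Chebyshev's inequality,
this has probability at most $\beta/(T+1)$ at each iterate, and at most $n\beta$ in all.
\item Some run with $V\cap\Gamma\ne\{0\}$ has $\abs{\ip{u_0}{\gamma}}<\beta$. By Fact~\ref{fact:start},
this has probability at most $n^{3/2}\beta$.
\item The sum of $\sqrt N$ over all trials exceeds $2M/(\beta\sqrt t)$. By Theorem~\ref{thm:est} and
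Markov's inequality, this has probability at most $\beta$.
\end{enumerate}
These add up to at most $\delta$. Suppose that none of them occurs.

While fewer than $\dim\Gamma$ vectors have been accepted, $V$ has codimension less than $\dim\Gamma$,
so $V\cap\Gamma\neq\{0\}$. By Theorem~\ref{thm:descent}, the two estimates in the final test are then at
most $2\sqrt{\theta/\eta}+\xi\le\epsilon_1$ and $\theta+\xi\le\epsilon_2$, and another vector is
accepted. So at least $\dim\Gamma$ vectors are accepted, and they are orthonormal by construction.

Every accepted $\lambda$ has $S(\lambda)\le\epsilon_2+\xi\le3\theta$. By Theorem~\ref{thm:gap} and the
choice of $\theta$, this gives $s(\lambda)^2\le\epsilon^2/(2n)$. Lemma~\ref{lem:count} now yields both
claims about $\Lambda$.

The trials make $\sum N\le(\sum\sqrt N)^2\le4M^2/(\beta^2t)$ proposals in all, and the running time is
at most $O(n^2)$ times this. Up to factors $(nB/(t\delta))^{O(1)}$, the quantities $T$, $1/\xi$, $m$,
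$M$ and $M^2$ are at most $\theta^{-1}$, $\theta^{-2}$, $\theta^{-5}$, $\theta^{-6}$ and
$\theta^{-12}$. The last is the stated bound.
\end{proof}

\begin{rem}[Comparison with \cite{GS}]
Take $\delta=n^{-2}=o(1/n)$ and any $t\le1/\sqrt2$, a range that includes the noise level of \cite{GS}.
Our bound is then at most
\[
(B/t)^C(2B)^{24r}\cdot D^{-24}\cdot\epsilon^{-24r}\cdot n^{12r+3C}.
\]
Isotropy forces $K^2\ge1/2$ when $\Gamma^\perp\ne\{0\}$. The bound in the main theorem of \cite{GS}
involves an unspecified absolute constant $c$, and is at least
\[
6^{100rcK^4}r^{32cr^2K^4}e^{2K^4/t^2}\cdot D^{-16cK^4}\cdot\epsilon^{-64rcK^4}\cdot n^{48r+128cK^4}.
\]
For a large enough absolute constant $c$, the first expression is at most the second, factor by factor.
So Theorem~\ref{thm:main} recovers that theorem, including its running time. In addition, our exponents
do not depend on $K$, and the tail condition in Definition~\ref{def:model} can be weakened to
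$\Ex\ip{a}{X}^{2r}\le(K^2r)^r$.
\end{rem}

\begin{thebibliography}{99}\small
\bibitem{BRV} M.~Belkin, L.~Rademacher and J.~Voss. Eigenvectors of orthogonally decomposable
functions. arXiv:1411.1420.
\bibitem{BKSSM} G.~Blanchard, M.~Kawanabe, M.~Sugiyama, V.~Spokoiny and K.-R.~M\"uller. In search of
non-Gaussian components of a high-dimensional distribution. \emph{J. Mach. Learn. Res.} 7:247--282, 2006.
\bibitem{DeG} M.~H.~DeGroot. Unbiased sequential estimation for binomial populations.
\emph{Ann. Math. Statist.} 30, 1959.
\bibitem{DD} Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density
estimation for Gaussian location mixtures. arXiv:2611.36890.
\bibitem{DH} R.~Dudeja and D.~Hsu. Statistical-computational trade-offs in tensor PCA and related
problems via communication complexity. arXiv:2204.07526.
\bibitem{Efron} B.~Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106, 2011.
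\bibitem{GS} N.~Goyal and A.~Shetty. Non-Gaussian component analysis using entropy methods.
\emph{STOC}, 2019. arXiv:1807.04936.
\bibitem{Gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97:1061--1083, 1975.
\bibitem{HRT} Y.~He, K.~Rojas and M.~Tao. Zeroth-order sampling methods for non-log-concave
distributions: alleviating metastability by denoising diffusion. \emph{NeurIPS}, 2024.
\bibitem{Hyv} A.~Hyv\"arinen. Fast and robust fixed-point algorithms for independent component analysis.
\emph{IEEE Trans. Neural Networks} 10, 1999.
\bibitem{LLY} J.~Lai, A.~Linero and Y.~Yao. Predictive variational inference: learn the predictively
optimal posterior distribution. arXiv:2410.14843.
\bibitem{LY} B.~G.~Lindsay and W.~Yao. Fisher information matrix: a tool for dimension reduction,
projection pursuit, independent component analysis, and more. \emph{Canad. J. Statist.} 40:712--730, 2012.
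\bibitem{MS} S.~Montgomery-Smith and T.~Sch\"urmann. Unbiased estimators for entropy and class number.
arXiv:1410.5002.
\bibitem{OAM} B.~van Opheusden, L.~Acerbi and W.~J.~Ma. Unbiased and efficient log-likelihood estimation
with inverse binomial sampling. arXiv:2001.03985.
\bibitem{Pham} D.-T.~Pham. Entropy of a variable slightly contaminated with another.
\emph{IEEE Signal Process. Lett.} 12, 2005.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference
channels. arXiv:1504.04419.
\bibitem{SNS} H.~Sasaki, G.~Niu and M.~Sugiyama. Non-Gaussian component analysis with log-density
gradient estimation. arXiv:1601.07665.
\bibitem{TV} Y.~S.~Tan and R.~Vershynin. Polynomial time and sample complexity for non-Gaussian component
analysis: spectral methods. arXiv:1704.01041.
\bibitem{VX} S.~Vempala and Y.~Xiao. Structure from local optima: learning subspace juntas via higher
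order PCA. Preprint, 2011.
\end{thebibliography}

\appendix
\section{A Moment-Based Approach without Cumulants}\label{app}
This appendix is not used above. It shows that the mere existence of a polynomial time algorithm already
follows from Stein's identity and Lemma~\ref{lem:count}. The method is that of \cite{BKSSM} with
monomials as test functions, and the idea of finding $\Gamma$ as a kernel is that of the reviewer's
algorithm in \cite[Appendix A]{GS}. Unlike a matrix of cumulants, the matrix used here is a plain
expectation, and its singular value gap can be read off from the moment gap.

Let $F(x)=(1,x)^{\otimes(r-1)}$, and let $A(x)$ be the linear map
$u\mapsto\ip{u}{x}F(x)-\partial_uF(x)$. Put
\[
\zeta=\frac{D\epsilon}{r!\sqrt{2n}},\qquad m=\Big\lceil\frac{r^2n(2nB^2)^r}{\delta\zeta^2}\Big\rceil,
\]
and let $\hat A$ be the average of $A(X)$ over $m$ samples.

\begin{theorem}
Let $X$ follow the isotropic NGCA model and let $\epsilon,\delta\in(0,1)$. Let $\Lambda$ be spanned by
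the eigenvectors of the $n\times n$ matrix $\hat A^T\hat A$ with eigenvalue greater than $\zeta^2$. With
probability at least $1-\delta$ we have $\dim\Lambda=\dim\Gamma^\perp$ and
$d(\Lambda,\Gamma^\perp)\le\epsilon$. The matrix is computed in time
$(rB)^{O(r)}n^{2r+2}/(\delta D^2\epsilon^2)$.
\end{theorem}

\begin{proof}
By Stein's identity, $\bar A=\Ex A(X)$ vanishes on $\Gamma$. For a unit vector $a\in\Gamma^\perp$ put
$e_k=\Ex\ip{a}{X}^k-\Ex G^k$, so that $e_1=e_2=0$. For $3\le k\le r$, the inner product of $\bar Aa$ with
the unit tensor $(0,a)^{\otimes(k-1)}\otimes(1,0)^{\otimes(r-k)}$ is
\[
\Ex\ip{a}{X}^k-(k-1)\Ex\ip{a}{X}^{k-2}=e_k-(k-1)e_{k-2}.
\]
Induction gives $\abs{e_k}\le k!\,\norm{\bar Aa}$. Hence $\norm{\bar Au}\ge(2D/r!)\,s(u)$ for every $u$.

Since $\norm{A(x)}_F\le r\sqrt n\,(1+\norm x^2)^{r/2}$, Minkowski's inequality and \eqref{eq:mom} give
$\Ex\norm{A(X)}_F^2\le r^2n(2nB^2)^r$. By Chebyshev's inequality, $\norm{\hat A-\bar A}_F\le\zeta$ with
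probability at least $1-\delta$. On this event $\norm{\hat A\gamma}\le\zeta$ for all unit
$\gamma\in\Gamma$, so by the min-max principle at least $\dim\Gamma$ eigenvalues of $\hat A^T\hat A$ are
at most $\zeta^2$. A unit eigenvector $\lambda$ for such an eigenvalue has
$\norm{\bar A\lambda}\le2\zeta$, and so $s(\lambda)\le\epsilon/\sqrt{2n}$. Now apply
Lemma~\ref{lem:count}. The time bound holds because $A(x)$ has at most $(n+1)^r$ entries.
\end{proof}

\end{document}
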